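# Positional Attention: Sharp Sample Complexity With and Without Query–Key Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers whose attention weights depend only on positions can run parallel algorithms, and their known generalization bound is better than the one for self-attention. That comparison rests on two upper bounds with unspecified exponents. We determine the true rates. Consider $L$ layers, $H$ heads, $n$ tokens, and value and MLP matrices of spectral norm at most one. With bounded query–key norms, the worst-case sample complexity is $(H+1)^{L}$ for positional attention and $(H+1)^{L^2}$ for self-attention, up to logarithmic factors and a factor $1+o(1)$ in the exponent. For positional attention the query–key constraint can be removed entirely, and the rate then becomes $(H+1)^{2L}\log n$. The matching lower bound stores a locally decodable code in a single attention matrix and decodes it at constant width. As a consequence, positional Transformers of logarithmic depth shatter $n^{1-\varepsilon}$ inputs with margin $n^{-\varepsilon}$, even when every layer is 1-Lipschitz.

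## 1 Introduction

Transformers can simulate parallel computation, with attention playing the role of communication (Sanford et al., 2024). Back de Luca et al. (2025) studied the case in which communication ignores the data. In their *positional Transformers*, the attention weights are learned functions of fixed positional encodings. For ReLU networks and $m$ samples, their Theorem 6.1 bounds the generalization gap by

$$\tilde O\Big((HB)^{cL}\,b\,\sqrt{\log(Hdmn)/m}\Big)\tag{1}$$

plus a confidence term. Here $d$ is the width, $B$ bounds the spectral norms of the value and MLP matrices, $b$ bounds all $(2,1)$-norms, and $c$ is unspecified. They state that self-attention incurs a further factor $\beta^{O(L)}$, where $\beta$ bounds the spectral norm of the query–key matrices. This suggests a trade-off: positional attention is cheaper per layer but may need more layers.

This leaves two questions. First, the query–key matrices still enter (1) through $b$. In the same paper's simulation of parallel algorithms, their $(2,1)$-norm exceeds $n$. Can they be removed from the bound, and at what price? Second, is the trade-off a property of the architectures, or only of the bounds?

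**Our contributions.** We answer both questions with upper and lower bounds that match in the exponent. The answers involve two constants,

$$g=B^2\sqrt{1+HB^2},\qquad \rho=B^2(1+HB)>g .$$

The first is the Lipschitz bound for one positional layer. The table gives the sample complexities, up to logarithmic factors and $1+o(1)$ in the exponent.

| Attention | Query–key norms | Rate | For $H=2$, $B=1$ |
|---|---|---|---|
| Positional | bounded | $g^{2L}$ | $3^L$ |
| Positional | unconstrained | $\rho^{2L}\log n$ | $9^L\log n$ |
| Self-attention | bounded | $g^{2L^2}$ | $3^{L^2}$ |

*Unconstrained communication.* Our main result is the middle row (Theorem 5.1). All $LHn^2$ attention parameters can be learned without any constraint, at a cost logarithmic in $n$. However, the rate per layer rises from $g$ to $\rho$, and this is unavoidable. The product of the layers' Lipschitz constants therefore does not control generalization (Corollary 5.2).

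*Comparison with self-attention.* The advantage of positional attention is real, and it is larger than was claimed. In the architecture of Back de Luca et al., no bound of the form $e^{O(L)}$ holds for self-attention (Theorem 6.2).

*The other side of the trade-off.* A high-dimensional positional class that can compute the minimum of $n$ bits needs $\Omega(n)$ samples in the worst case. A self-attention class computes it and needs only polylogarithmically many (Corollary 6.3).

## 2 Related work

**Upper bounds:** Bound (1) adapts the covering argument of Edelman et al. (2022), who analyze self-attention with activations projected onto the unit ball. Later upper bounds for self-attention include those of Trauger and Tewari (2024), Li et al. (2026), and Sakai and Imaizumi (2026). Our upper bounds in Section 6 follow the covering argument, with the constants tracked. Our upper bound in Section 5 instead uses the invariance of Gaussian averages under convex hulls (Bartlett and Mendelson, 2002). It is close to the chain rule of Maurer (2016), which loses a constant factor per layer. For scalar neurons whose weights have $\ell_1$-norm at most one, Golowich et al. (2018) obtain the rate $\sqrt{(L+\log n)/m}$. Corollary 5.2 shows that this has no analogue for vector-valued tokens.

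**Lower bounds:** Yang et al. (2026) nearly determine the VC dimension of hard-attention Transformers in terms of their parameter count. One-hot positional attention has at least $n^2$ parameters, so counting does not capture the rates above. Bartlett et al. (2017) show that the product of spectral norms is necessary for feedforward networks by embedding linear predictors. The simple lower bound in Theorem 6.1 follows them. Magen and Shamir (2023) obtain large lower bounds by applying an arbitrary Lipschitz function to well-separated vectors. Our main construction also uses separated vectors, but decodes them with norm-bounded ReLU layers of constant width. The sensitivity of self-attention to large inputs, which drives Theorem 6.2, was observed by Kim et al. (2021). We know of no earlier lower bound that determines the dependence on depth for these Transformer classes.

**Techniques:** We use the classical decoding of Reed–Muller codes along lines, in the binary form of Guo et al. (2013). Recovering a signal from a modulus by adding a strong reference is the principle of holography (Gabor, 1948). Listing all sign patterns in the context to gain a factor $\log n$ also appears in Yang et al. (2026). The influence argument in Corollary 6.3 is in the spirit of Hahn (2020).

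## 3 Preliminaries and notation

Vectors are rows, and $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{2,1}$ is the sum of the norms of the columns. We write $\sigma$ for the ReLU and $C$ for absolute constants that may change between occurrences.

We use the ramp loss $\min\{1,\max\{0,1-yf(X)\}\}$ with labels $y\in\{\pm1\}$. The upper bounds hold for every 1-Lipschitz loss with values in $[0,1]$.

**Definition 3.1 (Generalization gap).** For a class $\mathcal F$ and $m$ independent samples from $\mathcal D$, let

$$\Delta_m(\mathcal F)=\sup_{\mathcal D}\ \mathbb E\sup_{f\in\mathcal F}\big|\mathsf{risk}(f)-\widehat{\mathsf{risk}}(f)\big| .$$

**Definition 3.2 (Shattering).** The class $\mathcal F$ *shatters* $X_1,\dots,X_D$ *with margin* $\gamma$ if, for every $y\in\{\pm1\}^D$, some $f\in\mathcal F$ satisfies $y_jf(X_j)\ge\gamma$ for all $j$.

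Shattering with margin $\gamma\le1$ gives $\Delta_m\ge\frac\gamma8\min\{1,\sqrt{D/m}\}$. When $\gamma=1$, it also forces *every* learning algorithm to use more than $D/2$ samples. Lemma A.1 states these standard facts precisely.

## 4 The Transformer architectures

An input is a matrix $X\in\mathbb R^{n\times d}$ whose rows have norm at most one. An extra, ignored coordinate makes the norms exactly one if desired. As in Appendix C of Back de Luca et al., a layer is the map

$$X\mapsto\sigma\big([A_1XV_1,\dots,A_HXV_H,\,X]\,W_1\big)W_2 .\tag{2}$$

A network applies $L$ layers, each with its own parameters. It returns the inner product of the last row with a vector $w$, where $\|w\|\le B$. Every $V_h$, $W_1$ and $W_2$ has at most $d$ columns, spectral norm at most $B$, and $(2,1)$-norm at most $b$. We assume $b\ge B\ge1$. Rows then have norm at most $g^\ell$ after layer $\ell$.

Write $Q_h=W_QW_K^\top$ for the query–key matrix of a head. We compare three classes.

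- In $\mathcal F_{\rm pos}$, we have $A_h=\mathrm{softmax}(PQ_hP^\top)$ and $\|Q_h\|_{2,1}\le b$. The fixed matrix $P$ has unit rows and at most $d$ columns. This is the class in (1).
- In $\mathcal F_{\rm free}$, we have $P=I_n$ and $Q_h$ is unconstrained. Thus $A_h$ is any positive row-stochastic matrix, and $\mathcal F_{\rm pos}\subseteq\mathcal F_{\rm free}$ for every choice of encodings.
- In $\mathcal F_{\rm self}$, we have $A_h=\mathrm{softmax}(XQ_hX^\top)$, with $\|Q_h\|_{2,1}\le b$ and $\|Q_h\|_2\le\beta$, where $\beta\ge1$.

## 5 Learnability with unconstrained positional attention

**Theorem 5.1.**

(a) *For all values of the parameters,*

$$\Delta_m(\mathcal F_{\rm free})\le C\,L^{3/2}\,b^2\,\rho^{L+2}\sqrt{\frac{\log(2nd)}{m}} .$$

(b) *For all $H$, $B$ and $\varepsilon\in(0,1)$ there is a constant $C_0$ with the following property. If $L,d,b\ge C_0$ and $n\ge g^{17L}$, then $\mathcal F_{\rm free}$ shatters at least*

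$$\rho^{2(1-\varepsilon)L}\log_2 n$$

*inputs with margin 1. Only one attention matrix, in the first layer, depends on the labels.*

Thus both the base $\rho$ and the factor $\log n$ are optimal. The width in (b) does not grow with $L$ or $n$. The condition on $n$ says that the depth is at most logarithmic in the input length.

*Proof overview:* For (a), we stack the states of one token on all $m$ samples into a matrix, and track the Gaussian width of the set of such matrices. Positional attention takes convex combinations, which do not increase the width. Concatenating heads adds widths, whereas it adds only the squares of distances. This explains the difference between $1+HB$ and $\sqrt{1+HB^2}$.

For (b), take $B=1$. In $t$ layers a token can gather $K=(H+1)^t$ values. If they are copies of one bit, the token can amplify that bit by $\sqrt K$. If they are unrelated, it can select any of $K$ bits, without amplification. A locally decodable code gives both at once: it stores $K^{1-\varepsilon}$ bits, and each can be read with amplification $K^{1/2-\varepsilon}$. We implement the decoder in two layers and iterate. Finally, we exchange an amplification of $\gamma$ for a factor $\gamma^2\log n$ in the number of shattered inputs. The proofs are in Appendices B and C.

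Dividing every $W_2$ by $g$ makes each layer 1-Lipschitz with respect to the largest row norm. The resulting class is $g^{-L}\mathcal F_{\rm free}$.

**Corollary 5.2.** *Let $B=1$, and fix $H$ and $\varepsilon\in(0,1)$. If $n,d,b$ exceed a constant and $L=\lfloor\log_{H+1}n\rfloor$, then $g^{-L}\mathcal F_{\rm free}$ shatters $n^{1-\varepsilon}$ inputs with margin $n^{-\varepsilon}$.*

Taking $m\approx n^{1-\varepsilon}$ rules out every bound of the form $\mathrm{poly}(L,H,d,b,\log n)/m^{\alpha}$ with $\alpha>0$ for these 1-Lipschitz networks. For $g^{-L}\mathcal F_{\rm pos}$, such a bound holds with $\alpha=1/2$, up to logarithms (Appendix D.1).

**Remark 5.3.** The factor $b^2$ in (a) can be replaced by $b$ at the cost of a constant per layer: $\Delta_m(\mathcal F_{\rm free})\le(C\rho)^{L+1}b\sqrt{\log(2nd)/m}$. Hence, for $HB\ge2$, bound (1) remains true with the query–key constraint deleted.

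## 6 Learnability with bounded query–key norms

In this section, $\tilde O$ hides factors polynomial in $L$ and in $\log(2Hb\beta dmn)$. The proofs are in Appendix D.

**Theorem 6.1 (Positional attention).** *We have $\Delta_m(\mathcal F_{\rm pos})=\tilde O(\sqrt H\,Bb\,g^L/\sqrt m)$. If $b\ge2B$ and $d\ge2$, the class shatters $D$ inputs with margin 1 whenever $D\le\min\{d,\ B^2g^{2L}/4\}$.*

**Theorem 6.2 (Self-attention).** *We have $\Delta_m(\mathcal F_{\rm self})=\tilde O(\sqrt H\,Bb\,(5\beta)^Lg^{L^2}/\sqrt m)$. Suppose that $\beta\ge128$, $b\ge2\max\{B,\beta\}$, $L\ge11$, and $4$ divides $n$. Then the class shatters $D$ inputs with margin 1 whenever*

$$D\le\min\Big\{d-2,\ \tfrac14(\beta/128)^{2L-2}g^{2(L-1)^2}\Big\}.$$

*Proof overview:* After $\ell$ layers, two tokens can hold opposite values of size about $g^\ell$. A third token near their midpoint attends to both, and attention magnifies its offset by about $\beta g^{2\ell}$. These factors multiply over the layers.

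Fix $H,B,\beta,b$ and take $m=D=d-2$ as large as the theorem allows. The gap is then at least $1/8$, while (1) multiplied by $\beta^{O(L)}$ tends to zero. So the self-attention bound stated by Back de Luca et al. does not hold for (2). This does not contradict Edelman et al. (2022), whose normalization prevents the activations from growing.

We next make the trade-off precise for the minimum, the example discussed by Back de Luca et al. Encode $x\in\{\pm1\}^n$ by the rows $(1,x_i)/\sqrt2$. Say that $f$ *computes the minimum* if $f(X)\min_ix_i\ge1$ for all $x$.

**Corollary 6.3.** *Let $n\ge2$. The class $\mathcal F_{\rm self}$ with $L=H=1$, $B=2$, $\beta=\ln(3n)$ and $b=\max\{4,\beta\}$ computes the minimum, and its gap is $\tilde O(1/\sqrt m)$. If $\mathcal F_{\rm pos}$ computes the minimum, then $B^2g^{2L}\ge2n$. If also $b\ge2B$ and $d\ge n$, it shatters $\lfloor n/2\rfloor$ inputs with margin 1.*

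**Remark 6.4.** Appendix C of Back de Luca et al. closes with the claim that projecting activations onto the unit ball makes the log-covering number polynomial in $H$ at every depth. This is not so. With $B=1$, positional Transformers shatter $(H+1)^{L-1}$ inputs with margin $1/2$ while all activations stay in the unit ball.

## 7 Limitations and future work

Our results are worst-case over distributions. They do not say which solutions gradient descent finds, and we report no experiments. The width in Theorem 5.1(b) grows rapidly as $\varepsilon\to0$, and the lower bounds of Section 6 use inputs of high dimension. It remains open how the rate moves from $g$ to $\rho$ as the query–key budget grows, and how many inputs can be shattered in Corollary 5.2 at a constant margin.

# Appendix

## A Background and definitions

The Gaussian width of a bounded set $T$ is $\mathrm{gw}(T)=\mathbb E\sup_{Z\in T}\langle\Gamma,Z\rangle$, where $\Gamma$ has independent standard normal entries. We use four standard facts (Vershynin, 2018; Bartlett and Mendelson, 2002).

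- **(G1)** Gaussian width is unchanged by taking convex hulls. It is additive over Cartesian products and Minkowski sums.
- **(G2)** (Sudakov–Fernique.) If $\|\phi(i)-\phi(j)\|\le\|\psi(i)-\psi(j)\|$ for all $i,j$, then $\mathrm{gw}(\operatorname{im}\phi)\le\mathrm{gw}(\operatorname{im}\psi)$. In particular, $\sigma$ does not increase Gaussian width.
- **(G3)** For standard Gaussian vectors $\gamma_i$, possibly dependent, $\mathbb E\max_{i\le N}\|\gamma_iU_i\|\le\max_i\|U_i\|_F+\sqrt{2\ln N}\max_i\|U_i\|_2$.
- **(G4)** If $\{(f(X_1),\dots,f(X_m)):f\in\mathcal F\}$ has Gaussian width at most $\omega$ for every sample, then $\Delta_m(\mathcal F)\le C(\omega/m+1/\sqrt m)$.

We also use a consequence of Hölder's inequality:

$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.\tag{3}$$

**Lemma A.1.** *If $\mathcal F$ shatters $D\ge2$ inputs with margin $\gamma\le1$, then $\Delta_m(\mathcal F)\ge\frac\gamma8\min\{1,\sqrt{D/m}\}$. If $\gamma=1$ and $m\le D/2$, every learner has expected risk at least $1/4$ on some distribution for which a member of $\mathcal F$ has risk zero.*

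*Proof.* Sample the inputs uniformly, all with label $+1$, and let input $j$ appear $N_j$ times. Choose $f$ with loss $1$ where $N_j>m/D$ and loss at most $1-\gamma$ elsewhere. Its gap is at least $\frac\gamma{2m}\sum_j|N_j-m/D|$. Each $N_j$ has variance $v\ge m/(2D)$ and fourth central moment at most $3v^2+v$. By (3), $\mathbb E|N_j-m/D|\ge\frac12\min\{v,\sqrt v\}$. This gives the first claim.

For the second, label the inputs at random. A test input is unseen with probability at least $1/2$, and then its expected loss is at least $1/2$. ∎

## B Proof of Theorem 5.1(a) (Upper bound without query–key norms)

### B.1 A normal form

Pad the value and MLP matrices with zeros so that each has exactly $d$ columns. Sort the columns of each matrix by decreasing norm, and permute the rows of the following matrices to match. This changes neither the function nor any norm.

The $j$-th column of each matrix $W$ now has norm at most $b/j$. With $S=\mathrm{diag}(1,\sqrt2,\dots,\sqrt d)$, it follows that

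$$\|xWS\|^2\le\|x\|^2\sum_j j\,\|W_{:,j}\|^2\le b^2\|x\|^2 .$$

Neither averaging over tokens nor applying $\sigma$ increases the largest value of $\|zS\|$ over the rows $z$. For concatenated vectors, let $S$ denote the block-diagonal matrix with $H+1$ such blocks. Since $\sqrt{H+1}\le g$, we obtain

$$\|zS\|\le bg^\ell\tag{4}$$

for every row $z$ fed to a matrix $V_h$, $W_1$ or $W_2$ of a layer $\ell\ge2$. The same holds for $W_2$ with $\ell=1$, and for the readout with $\ell=L$.

### B.2 The cost of one weight matrix

Let $\mathcal W$ be the set of matrices with $d$ columns, spectral norm at most $B$, and $(2,1)$-norm at most $b$. The number of rows is determined by context. Put $a=\sqrt{1+1/L}$.

**Lemma B.1.** *If $\|ZS\|_F\le\nu$ for all $Z\in T$, then*

$$\mathrm{gw}(T\mathcal W)\le aB\,\mathrm{gw}(T)+C\nu b\sqrt{LH\log(2d)} .$$

*Proof.* Write $ZW-Z'W'=(Z-Z')W+(Z'S)\,S^{-1}(W-W')$. Then

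$$\|ZW-Z'W'\|_F^2\le a^2B^2\|Z-Z'\|_F^2+(L+1)\nu^2\|S^{-1}(W-W')\|_F^2 .$$

By (G1) and (G2),

$$\mathrm{gw}(T\mathcal W)\le aB\,\mathrm{gw}(T)+\sqrt{L+1}\,\nu\,\mathrm{gw}(S^{-1}\mathcal W).$$

The $(2,1)$ constraint gives $\mathrm{gw}(S^{-1}\mathcal W)\le b\,\mathbb E\max_{j\le d}\|\gamma_jS^{-1}\|$. Now apply (G3), using $\|S^{-1}\|_2=1$ and $\|S^{-1}\|_F^2\le(H+1)(1+\ln d)$. ∎

### B.3 Induction over the layers

Fix $m$ inputs. The *trace* of a token at some point of a network is the matrix whose $i$-th row is the state of that token on input $i$. Let $T_\ell$ be the set of traces after layer $\ell$, over all tokens and all networks in normal form. Put

$$\eta=HB^2b^2\sqrt{mLH\log(2nd)} .$$

Let $\ell\ge2$. A head uses the same attention weights on all $m$ inputs. The trace of its output therefore lies in $\mathrm{conv}(T_{\ell-1}\mathcal W)$, whatever those weights are. By (G1), the concatenated traces have Gaussian width at most $H\,\mathrm{gw}(T_{\ell-1}\mathcal W)+\mathrm{gw}(T_{\ell-1})$.

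By (4), Lemma B.1 applies with $\nu=bg^\ell\sqrt m$ to the traces entering $V_h$, $W_1$ and $W_2$. Using (G2) for $\sigma$, and $g\le\rho$, we get

$$\mathrm{gw}(T_\ell)\le a^3\rho\,\mathrm{gw}(T_{\ell-1})+C\eta\rho^\ell .\tag{5}$$

For the first layer, let $Z_1,\dots,Z_n$ be the input traces, and set

$$T'=\{Z_jU: j\le n,\ \|U\|_{2,1}\le Bb\}.$$

Since $\|Z_j\|_F\le\sqrt m$, (G3) gives $\mathrm{gw}(T')\le Bb\sqrt m\,(1+\sqrt{2\ln(nd)})$. The product of $V_h$ with the corresponding block of $W_1$ has $(2,1)$-norm at most $Bb$, and so does the residual block of $W_1$. Hence the pre-activation traces lie in a Minkowski sum of $H+1$ copies of $\mathrm{conv}(T')$. Applying (G2), and Lemma B.1 for $W_2$, gives $\mathrm{gw}(T_1)\le C\eta\rho$.

Since $a^{3L}\le e^{3/2}$, recursion (5) yields $\mathrm{gw}(T_L)\le CL\eta\rho^L$. One more use of Lemma B.1 bounds the Gaussian width of the outputs by $CBL\eta\rho^L$. The claim follows from (G4) and $H^{3/2}B^3\le\rho^2$. ∎

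### B.4 Proof of Remark 5.3

Theorem 2 of Maurer (2016) states that, for a class $\Phi$ of $B$-Lipschitz maps and any $Z_0\in T$,

$$\mathrm{gw}(\Phi(T))\le CB\,\mathrm{gw}(T)+C\operatorname{diam}(T)\sup_{Z\ne Z'}\mathbb E\sup_{\phi\in\Phi}\frac{\langle\Gamma,\phi(Z)-\phi(Z')\rangle}{\|Z-Z'\|_F}+\mathrm{gw}(\Phi(Z_0)).$$

It is stated for finite sets and extends to ours by approximation. Take $\Phi=\{Z\mapsto ZW: W\in\mathcal W\}$ and adjoin $Z_0=0$ to $T$. The last term vanishes. By (G3), the supremum is at most $b(1+\sqrt{2\ln d})$. In layer $\ell$ the diameter is at most $2g^\ell\sqrt m$.

Use this estimate in place of Lemma B.1 in every layer, starting from $\mathrm{gw}(\{0,Z_1,\dots,Z_n\})\le\sqrt{2m\ln(n+1)}$. The recursion becomes

$$\mathrm{gw}(T_\ell)\le C\rho\,\mathrm{gw}(T_{\ell-1})+CHB^2bg^\ell\sqrt{m\log(2d)} .$$

Together with $HB^3\le\rho$, this proves the remark. ∎

## C Proof of Theorem 5.1(b) (Lower bound from locally decodable codes)

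### C.1 Parameters

Fix an integer $r\ge6$ and a large integer $t$. Let $\Sigma=\{0,\dots,H\}$. Give a word in $\Sigma^t$ with $j$ nonzero letters the *weight* $B^{2t+j}$. The weights sum to $\rho^t$, and their squares sum to $g^{2t}$.

Some set $\mathcal S$ of words with a common weight $\lambda$ therefore satisfies $|\mathcal S|\lambda\ge\rho^t/(t+1)$. Since $\lambda\le B^{3t}$ and $\rho>B^3$, the size of $\mathcal S$ tends to infinity with $t$.

Let $q$ be the largest power of two with $K:=q^r\le|\mathcal S|$. Take $t$ large enough that $q\ge\max\{r,32\}$. Identify $G=\mathbb F_q^r$ with a subset of $\mathcal S$, and define

$$k=\lfloor q/r\rfloor^r,\qquad N=\frac{K-1}{q-1},\qquad \mu=\frac{\lambda N}{16q\sqrt K}.$$

These choices give

$$K\lambda\ge\frac{\rho^t}{2^r(t+1)},\quad q\le(H+1)^{t/r},\quad k\ge\frac K{(2r)^r},\quad 2\le\frac{\lambda\sqrt K}{16q^2}\le\mu\le\lambda\sqrt K\le g^t .\tag{6}$$

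Each block of $t+2$ layers will multiply the number of stored labels by $k$ and the margin by $\mu$.

### C.2 The code and its storage

Call $c:G\to\{0,1\}$ a *codeword* if its sum over every affine line is even.

**Lemma C.1.** *There is a set $I\subset G$ of size $k$ with the following property. Every $y:I^R\to\{0,1\}$ extends to a map $c:G^R\to\{0,1\}$ that is a codeword in each argument when the others are fixed.*

*Proof.* Let $I=I_0^r$, where $I_0\subset\mathbb F_q$ has size $\lfloor q/r\rfloor$. Interpolate $y$ by a polynomial over $\mathbb F_q$ in $rR$ variables, with each individual degree less than $|I_0|$. Along a line in one argument it has degree at most $q-r\le q-2$. Its sum over that line vanishes, because $\sum_{s\in\mathbb F_q}s^i=0$ for $0\le i\le q-2$. Compose it with an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that sends $1$ to $1$. ∎

The next lemma lets one row of an attention matrix store $MJ$ bits.

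**Lemma C.2.** *There is a family of at most $(2M)^42^J$ matrices in $\{\pm1\}^{M\times J}$ whose convex hull contains $Y/\sqrt{3M}$ for every $Y\in\{\pm1\}^{M\times J}$.*

*Proof.* Let $h\in\{\pm1\}^M$ have uniform, 4-wise independent entries and support of size at most $(2M)^4$. For example, take one bit from each of $M$ values of a random polynomial of degree at most three over a binary field of size between $M$ and $2M$ (see Alon et al., 1986).

The compact convex set $\{\mathbb E[\phi(h)h]:|\phi|\le1\}$ has support function $\theta\mapsto\mathbb E|\langle h,\theta\rangle|$. By (3), this is at least $\|\theta\|/\sqrt3$. So the set contains the ball of radius $1/\sqrt3$. For each $j$, choose $\phi_j$ with $\mathbb E[\phi_j(h)h_i]=Y_{ij}/\sqrt{3M}$ for all $i$.

Given $h$, draw signs $s_j$ with means $\phi_j(h)$. The random matrix $(h_is_j)_{i,j}$ has mean $Y/\sqrt{3M}$. Its possible values lie in a family of the stated size that does not depend on $Y$. ∎

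### C.3 A decoder with two layers

We split the state of each token into a *data* vector and a nonnegative *control* vector in $\mathbb R^G$. For now, attention matrices may have zero entries.

**Lemma C.3.** *Let $\gamma\ge K\alpha>0$. There are two layers, with weights of spectral norm at most 1 and at most $3K$ columns, that preserve all control vectors and act as follows. Suppose that the data coordinates of a token indexed by $G$ equal $\alpha c$ for a codeword $c$. Suppose also that its first head attends, in both layers, to a token with control $\gamma e_u$. Then its data becomes the scalar*

$$\frac{\alpha N}{16q\sqrt K}\,c(u).$$

*The weights do not depend on $c$ or $u$.*

*Proof.* In both layers, $V_1$ projects onto the control and the other value matrices are zero. The MLP thus sees the token's own state and the vector $v=\gamma e_u$. The token's own control passes through a separate identity block. Data coordinates outside $G$ are discarded.

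**Translation.** Identify $(G,+)$ with $\mathbb F_2^{\log_2K}$, and let $U_{x\xi}=(-1)^{x\cdot\xi}/\sqrt K$. This matrix is symmetric and orthogonal. For $z=\alpha c$, put

$$\zeta=\Big(z+\frac{K\alpha}\gamma v\Big)U,\qquad\text{so that}\qquad \zeta_\xi=(zU)_\xi+\alpha\sqrt K(-1)^{u\cdot\xi}.$$

Since $|(zU)_\xi|\le\alpha\sqrt K$, the second term determines the sign. Hence

$$|\zeta_\xi|=\alpha\sqrt K+(-1)^{u\cdot\xi}(zU)_\xi .$$

Take the hidden units $\sigma(\zeta/2)$ and $\sigma(-\zeta/2)$. Let the new data be their sum multiplied by $U/2$, which is $z'=|\zeta|U/4$. The constant term $\alpha\sqrt K$ contributes only to coordinate $0$. Therefore

$$z'_x=\alpha'c(x+u)\quad\text{for }x\ne0,\qquad\text{where }\alpha'=\alpha/4 .$$

The map $(z,v)\mapsto\zeta$ has norm at most $\sqrt2$, so $\|W_1\|_2\le1$. The data block of $W_2$ has norm $1/\sqrt2$.

**Parity.** The $N$ lines through the origin, with the origin removed, partition $G\setminus\{0\}$. For each such punctured line $\ell$, let $s_\ell=\sum_{x\in\ell}z'_x$. Then $s_\ell/\alpha'$ is an integer in $[0,q-1]$. Since $c$ is a codeword, this integer has parity $c(u)$.

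Put $\kappa_0=1$ and $\kappa_i=2(-1)^i$ for $i\ge1$. Every integer $s\in[0,q-1]$ satisfies $\sum_{i=0}^{q-2}\kappa_i\sigma(s-i)=s\bmod2$. Take the $K-1$ hidden units

$$h_{\ell,i}=\sigma\Big(\frac{s_\ell-i(\alpha'/\gamma)\langle v,\mathbf 1\rangle}{2q}\Big),\qquad 0\le i\le q-2,$$

and the output

$$\frac1{2\sqrt K}\sum_{\ell,i}\kappa_ih_{\ell,i}=\frac{N\alpha'}{4q\sqrt K}\,c(u).$$

It remains to check the norms. The map $z'\mapsto(s_\ell)_{\ell,i}$ is a direct sum of all-ones blocks of order $q-1$, so it has norm $q-1$. The map from $v$ to the subtracted terms has norm at most $qK\alpha'/\gamma\le q$. Hence $\|W_1\|_2\le1$. Since $|\kappa_i|\le2$, we also have $\|W_2\|_2\le1$. ∎

### C.4 The network

**Proposition C.4.** *Let $R,J\ge1$ and $M\ge K^2$. Suppose that*

$$L\ge R(t+2)+2,\qquad n\ge(H+1)^{tR}+R+(2M)^42^J,\qquad d,b\ge3B(H+1)^t .$$

*Then $\mathcal F_{\rm free}$ shatters $k^RMJ$ inputs with margin $\mu^R/(5\sqrt M)$. Only one first-layer attention matrix depends on the labels.*

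*Proof.* We use three kinds of tokens.

- There is a *tree token* for each word in $\Sigma^{tR}$. The all-zero word is placed at position $n$.
- There are $R$ *control tokens*.
- There is a *source token* for each matrix of Lemma C.2.

Any remaining tokens are idle. Attention rows that we do not specify are fixed arbitrarily.

**Inputs.** The inputs are indexed by $(u,i,j)\in I^R\times[M]\times[J]$. On this input, each source token has scalar data equal to entry $(i,j)$ of its matrix. Control token $p$ has control $e_{u_p}$. All other entries are zero.

Write the labels as $y(u,i,j)\in\{0,1\}$. For each $(i,j)$, extend $y(\cdot,i,j)$ to $c_{ij}:G^R\to\{0,1\}$ by Lemma C.1.

**First layer.** Consider a tree token $x\in G^R\subset\Sigma^{tR}$. By Lemma C.2, its first head can average the source tokens so as to receive $(2c_{ij}(x)-1)/\sqrt{3M}$ on every input $(u,i,j)$. The MLP applies $\sigma$ to this value and keeps the control. The new data is $\alpha_0c_{ij}(x)$, where $\alpha_0=1/\sqrt{3M}\le1/K$.

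This is the only use of the labels. All states are now nonnegative, so we may insert $L-R(t+2)-2$ identity layers.

**Blocks.** We maintain the following invariant after $p$ blocks, for all $x_{p+1},\dots,x_R\in G$.

> The tree token $(0^{tp},x_{p+1},\dots,x_R)$ has scalar data $\alpha_0\mu^p\,c_{ij}(u_1,\dots,u_p,x_{p+1},\dots,x_R)$. Each control token holds $g^{tp}$ times its original control.

Block $p+1$ begins with $t$ gathering layers. In the $s$-th of these, head $h$ of a tree token attends to the word obtained by setting letter $tp+s$ to $h$. Control tokens attend to themselves. We take $V_h=BI$ and $W_2=BI$. The matrix $W_1$ multiplies the $H+1$ data vectors by $B$ and keeps them side by side. It combines the $H+1$ control vectors with the coefficients

$$\frac B{\sqrt{1+HB^2}}\,(B,\dots,B,1).$$

All these matrices have spectral norm $B$.

A gathering layer multiplies the control of each control token by $g$. It multiplies data by $B^2$ along the residual connection, which corresponds to the letter $0$, and by $B^3$ along a head. The entries in the invariant are nonnegative and occupy separate coordinates, so $\sigma$ does not change them.

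After the $t$ layers, the data of token $(0^{t(p+1)},x_{p+2},\dots,x_R)$ is indexed by $\Sigma^t$. Its coordinate $x\in G$ equals

$$\lambda\alpha_0\mu^p\,c_{ij}(u_1,\dots,u_p,x,x_{p+2},\dots,x_R).$$

As a function of $x$, this is a multiple of a codeword. Apply Lemma C.3 with control token $p+1$, $\alpha=\lambda\alpha_0\mu^p$ and $\gamma=g^{t(p+1)}$. Its hypothesis $\gamma\ge K\alpha$ follows from (6) and $K\alpha_0\le1$. This establishes the invariant for $p+1$.

**Output.** After $R$ blocks, the last token holds $\alpha_Ry(u,i,j)$, where $\alpha_R=\alpha_0\mu^R$. In the final layer it reads a control vector $v$ from a control token. One hidden unit copies the data. A second computes

$$\frac{\alpha_R}{2g^{tR}}\langle v,\mathbf 1\rangle=\frac{\alpha_R}2,$$

with weights of norm at most 1. Take $W_2=(1,-1)^\top/\sqrt2$ and $w=1$. The output is $\pm\mu^R/\sqrt{24M}$, with the sign given by the label.

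Every weight matrix has spectral norm at most $B$ and at most $3(H+1)^t$ columns, so its $(2,1)$-norm is at most $b$. Finally, replace each attention matrix $A$ by the positive matrix $(1-\delta)A+\delta\mathbf 1^\top\mathbf 1/n$. There are finitely many inputs and labelings, and $\sqrt{24}<5$. By continuity, one small $\delta>0$ gives the stated margin for all of them. ∎

### C.5 Choosing the parameters

*Proof of Theorem 5.1(b).* By (6) and $H+1\le\rho$,

$$k\mu^2\ge\frac{(K\lambda)^2}{256(2r)^rq^4}\ge\frac{\rho^{(2-4/r)t}}{256(8r)^r(t+1)^2}.$$

Fix $r\ge8/\varepsilon$. Then fix $t$ so large that $k\mu^2\ge\rho^{(2-\varepsilon)(t+2)}$. Set

$$R=\Big\lfloor\frac{L-2}{t+2}\Big\rfloor,\qquad M=\Big\lfloor\frac{\mu^{2R}}{25}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log_2n}2\Big\rfloor .$$

For large $L$ we have $K^2\le M\le g^{2L}$. The construction uses at most $g^{2L}+L+16g^{8L}\sqrt n$ tokens. This is at most $n$ when $n\ge g^{17L}$ and $L$ is large. Proposition C.4 gives margin at least 1 on

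$$k^RMJ\ \ge\ \frac{(k\mu^2)^R\log_2n}{200}\ \ge\ \frac{\rho^{(2-\varepsilon)(L-t-4)}\log_2n}{200}$$

inputs. For large $L$, this exceeds $\rho^{2(1-\varepsilon)L}\log_2n$. ∎

*Proof of Corollary 5.2.* Here $\lambda=1$ and $\rho=g^2=H+1$. Take $r\ge8/\varepsilon$. By (6), for large $t$,

$$k\ge(H+1)^{(1-\varepsilon/2)(t+2)},\qquad \mu\ge(H+1)^{(1-\varepsilon)(t+2)/2}.$$

Use the same $R$, with $M=K^2$ and $J=1$. The construction uses at most $n/4+L+O(1)$ tokens. It shatters $\Omega(n^{1-\varepsilon/2})$ inputs, and after rescaling the margin is $g^{-L}\mu^R/(5K)=\Omega(n^{-\varepsilon/2})$. The implied constants depend only on $H$ and $\varepsilon$. ∎

## D Proofs for Section 6

### D.1 Upper bounds in Theorems 6.1 and 6.2

We use Lemma 4.6 of Edelman et al. (2022). Given $N$ vectors $x_i$ of norm at most $r$, consider the matrices with at most $d$ columns and $(2,1)$-norm at most $b$. In the metric $\max_i\|x_i(W-W')\|$, they have a cover of radius $\delta r$ and logarithmic size $b^2/\delta^2$, up to logarithmic factors. Doubling the radius lets us choose the cover inside any given subset.

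Cover the $O(LH)$ matrices of the network in the order in which they are applied. Once the earlier approximations are chosen, the next matrix acts on at most $mn$ known vectors. We cover it on those vectors, within its admissible set. The resulting family has logarithmic size $\tilde O(Hb^2/\delta^2)$.

Let $g^\ell e_\ell$ be the largest row error after layer $\ell$, and put $r=g^{\ell-1}$. Let $\zeta$ be the largest error in an attention logit of layer $\ell$. Corresponding rows of $A$ and $\hat A$ differ by at most $2\zeta$ in $\ell_1$ (Edelman et al., Corollary A.7). From

$$AXV-\hat A\hat X\hat V=(A-\hat A)XV+\hat A(X-\hat X)V+\hat A\hat X(V-\hat V),$$

each head has row error at most $Br(2\zeta+e_{\ell-1}+\delta)$. Concatenating the heads with the residual and applying the MLP gives

$$e_\ell\le e_{\ell-1}+2\zeta+3\delta .$$

For positional attention, $\zeta\le\delta$, so $e_L\le5L\delta$. For self-attention, $\zeta\le2\beta r^2e_{\ell-1}+r^2\delta$. Thus $e_\ell\le5\beta g^{2\ell-2}(e_{\ell-1}+\delta)$, and by induction $e_L\le L\delta(5\beta)^Lg^{L(L-1)}$.

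The output error is at most $g^L(Be_L+\delta)\le6LB\Lambda\delta$, where $\Lambda=g^L$ and $\Lambda=(5\beta)^Lg^{L^2}$ respectively. The class therefore has an $\epsilon$-cover on the sample of logarithmic size $\tilde O(HB^2b^2\Lambda^2/\epsilon^2)$. Dudley's entropy bound and (G4) give both claims. For $g^{-L}\mathcal F_{\rm pos}$, the same argument applies with $\Lambda=1$. ∎

### D.2 Lower bound in Theorem 6.1, and Remark 6.4

For a matrix $U$ with two columns and $\|U\|_2\le1$, define the *amplifier* by

$$V_h=BU,\qquad W_1=\frac B{\sqrt{1+HB^2}}\,[BI;\dots;BI;U],\qquad W_2=BI,$$

where the blocks of $W_1$ are stacked vertically. The spectral norms are at most $B$, and the $(2,1)$-norms are at most $2B$. If all heads share the attention matrix $A$, the layer computes

$$X\mapsto g\,\sigma\big((\theta A+(1-\theta)I)XU\big),\qquad\theta=\frac{HB^2}{1+HB^2}\ge\frac12 .\tag{7}$$

Let input $j\le D$ have all rows equal to $e_j$, and set $Q_h=0$. Given labels $y$, use an amplifier with $U=[y^\top,-y^\top]/\sqrt{2D}$ in the first layer, and amplifiers with $U=I$ afterwards. With $w=B(1,-1)/\sqrt2$, the output is $Bg^Ly_j/(2\sqrt D)$. This proves the lower bound.

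For the remark, let $B=1$ and $D=g^{2L-2}=(H+1)^{L-1}$. In the first layer, switch off the heads and apply $U$ to the residual alone. Its concatenated rows have norm 1. All later activations have norm at most $g^{L-1}/\sqrt{2D}<1$, and the output is $y_j/2$. ∎

### D.3 Lower bound in Theorem 6.2

Input $j$ consists of $n/4$ copies of each of the four rows

$$(1,\pm1,0)/\sqrt2,\qquad(1,0,\pm e_j)/\sqrt2\quad\in\mathbb R^{D+2}.$$

The last row is $(1,0,e_j)/\sqrt2$. Given labels $y$, the first layer ignores its heads and maps a row $(x_0,x_1,x')$ to

$$(x_0+u,\ x_0-u)/\sqrt2,\qquad u=\big(x_1+\langle y,x'\rangle/\sqrt D\big)/\sqrt2 .$$

The matrix of this map has orthonormal columns, and the resulting states are nonnegative.

Let $v=(1,-1)/\sqrt2$, and call the inner product of a state with $v$ its *value*. After the first layer, the values are $\pm a_0$ and $\pm s_0$, where $a_0=1/2$ and $s_0=1/(2\sqrt D)$. The last token has value $y_js_0$.

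The remaining layers are amplifiers with $U=I$ and $Q_h=\beta v^\top v$. This matrix has spectral norm $\beta$ and $(2,1)$-norm $\sqrt2\beta$. States remain nonnegative, so $\sigma$ acts as the identity.

Suppose that after $i$ amplifiers the values are $\pm g^ia_i$ and $\pm g^is_i$. Put $\tau_i=\beta g^{2i}$. By (7), the next layer sends the value $g^iu$ to $g^{i+1}\big((1-\theta)u+\theta\phi_i(u)\big)$, where

$$\phi_i(u)=\frac{a_i\sinh(\tau_ia_iu)+s_i\sinh(\tau_is_iu)}{\cosh(\tau_ia_iu)+\cosh(\tau_is_iu)} .$$

This is the mean of $u'\in\{\pm a_i,\pm s_i\}$ under weights proportional to $e^{\tau_iuu'}$. It is odd in $u$. It is also increasing, since its derivative is $\tau_i$ times a variance. Hence the form of the values persists, $0<s_i\le a_i$, and the last token has value $y_jg^is_i$.

**The large values stay large.** The log-partition function is the mean logit plus the entropy, and it is at least the largest logit. This gives $\tau_ia_i\phi_i(a_i)+\ln4\ge\tau_ia_i^2$. As long as $a_i\ge1/4$, we therefore have $a_{i+1}\ge a_i-6/\tau_i$. Since $g^2\ge2$, the total loss is at most $12/\beta<1/4$. So $a_i\ge1/4$ for all $i$.

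**The small values grow.** Using $s_i\le a_i$ and $\tanh x\ge\frac12\min\{x,1\}$ for $x\ge0$,

$$s_{i+1}\ge\tfrac12\phi_i(s_i)\ge\frac{a_i}4\tanh(\tau_ia_is_i)\ge\min\Big\{\frac{\tau_is_i}{128},\frac1{32}\Big\}.$$

Because $\tau_i\ge128$, induction gives

$$s_{L-1}\ge\min\big\{s_0(\beta/128)^{L-1}g^{(L-1)(L-2)},\ 1/32\big\}.$$

With $w=v$, the output is $y_jg^{L-1}s_{L-1}$. Its magnitude is at least 1, by the bound on $D$ and because $g^{L-1}\ge32$. ∎

### D.4 Proof of Corollary 6.3

For self-attention, take $Q=-\beta e_1^\top e_2$, so that token $j$ receives the logit $-\beta x_j/2$. Let $\bar x$ be the attention-weighted mean of $x$. If all entries are $1$, then $\bar x=1$. Otherwise the entries equal to $-1$ receive at least $3/4$ of the weight, and $\bar x\le-1/2$. With $V=2e_2^\top$, the head returns $\sqrt2\bar x$. The MLP forms $\sigma(\pm2\bar x)$ and returns $2\sqrt2\bar x$, within the norm bounds. Taking $w=1$ computes the minimum, and Theorem 6.2 bounds the gap.

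For positional attention, let $\delta_j$ be the squared distance between row $j$ of two inputs to a layer. By Jensen's inequality, the squared distance at row $i$ of the output is at most

$$B^4\Big(\delta_i+B^2\sum_{h,j}(A_h)_{ij}\delta_j\Big).$$

The coefficients sum to $g^2$ and do not depend on the inputs. By induction, each network has a probability vector $\pi$ such that

$$|f(X)-f(X')|^2\le B^2g^{2L}\sum_j\pi_j\|X_j-X'_j\|^2\qquad\text{for all }X,X'.$$

Choose $j$ with $\pi_j\le1/n$, and flip entry $j$ of the all-ones vector. If $f$ computes the minimum, this gives $4\le2B^2g^{2L}/n$. The last claim follows from Theorem 6.1. ∎
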